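# Limits to the wire saved by dendritic bundles in a topographic projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the least length of axons and dendrites that implements a two-dimensional topographic projection with $N$ synapses per unit area. Arbors may be arbitrary trees and may differ from cell to cell, but the local density of wire is limited. I work in the limit of large divergence and large convergence/divergence ratio. If the wiring is evenly spread, the least length per unit area is $2\sqrt N$, the value given by Chklovskii's mesh calculation. Suppose instead that the local dendritic density may reach $M$ times its mean, while the local axonal density stays within some bounded multiple of its mean. Then bundles of dendrites reduce the length to $(1+1/M)\sqrt N$. I prove that this is optimal when $M$ is an odd integer, and that for other $M$ at most a further 6% can be saved. Among layouts with straight parallel axons it is optimal for every $M$.

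## I. INTRODUCTION

The wiring economy principle explains the shapes of neurons as the cheapest way to make a given set of connections. Such an explanation depends on which alternatives enter the comparison. A layout may be the best of a simple family and still be much longer than a layout outside it. To exclude this possibility one needs lower bounds that hold for arbors of any shape.

The aim of this paper is to obtain such bounds for the topographic projection studied by Chklovskii [1]. An input layer of density $n_1$ projects onto an output layer of density $n_2$. Each input neuron contacts $D$ nearby output neurons (*divergence*), and each output neuron is contacted by $C$ nearby input neurons (*convergence*). The number of synapses per unit area is $N=n_1D=n_2C$.

For $C>D\gg1$, Ref. [1] takes all axons to have one size $s_a$ and all dendrites to be meshes of spacing $s_a$. With numerical factors omitted, the wirelength per unit area is $n_1s_a+D/s_a$. Its minimum is $2\sqrt N$, at $s_a=\sqrt{D/n_1}$. This calculation leaves open whether different cells could save wire by coordinating their branches.

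They can. If the dendrites of many cells run together, an axon reaches all its partners by growing to the nearest bundle. But wires take up room, so a tissue can pack them only so tightly. I therefore introduce the *crowding* of a layout, the ratio of the largest local density of wire to the mean density, and ask how much can be saved at a given crowding.

For $D\gg1$, $C/D\gg1$ and bounded axonal crowding, I find the following rule: *evenly spread wiring cannot improve on $2\sqrt N$, while dendritic crowding $M$ lowers the coefficient from $2$ to $1+1/M$.* I prove that no layout does better when $M=1,3,5,\dots$. For other $M$, I prove the same for straight parallel axons. For unrestricted axons a gap of less than 6% remains.

Two lines of earlier work are closest to this one. The first estimates the number of contacts between axons and dendrites from the product of their lengths [2,3], and uses such estimates to explain arbor lengths in the cortex [4]. These estimates are statistical and treat the branches as independently placed. They do not bound what deliberately coordinated branches can achieve.

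The second is the average-distance problem, which asks for a single network of given length that is as close as possible to a population of points. Its planar asymptotics were found by Mosconi and Tilli [5] (see also [6]), and equally spaced parallel lines are optimal. Applying their estimate to each dendrite gives the coefficient $1$, which corresponds to unlimited crowding. The new results here are the bounds at finite crowding, including the sharp coefficient $2$ for evenly spread wiring.

In Section II, I state the model and treat evenly spread wiring. In Section III, I construct bundled layouts and give the lower bounds that match them. Section IV discusses the consequences for anatomy and what remains open. All proofs are in Methods.

## II. PROJECTION WITH EVENLY SPREAD WIRING

As in Ref. [1], I superimpose the two layers and count only wire parallel to them. Cell bodies form two aligned square lattices with densities $n_1\ge n_2$. Every input neuron is connected with at least $D$ output neurons, and connected neurons are at most $R$ apart, where $\pi R^2n_2=(1+o(1))D$. This includes the diagram in which each input is connected with its $D$ nearest outputs. To avoid boundaries, the layers lie on a square torus of side at least $10R$. I write

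$$N=n_1D,\qquad C=N/n_2,\qquad s=\sqrt{D/n_1}.$$

All statements concern sequences of projections with $D\to\infty$. The notation $u\ll v$ means $u/v\to0$.

An *arbor* is a finite tree with straight edges, rooted at a cell body. Edges may cross or overlap, and length is counted with multiplicity. A *layout* gives an axonal arbor to each input and a dendritic arbor to each output. For each connected pair it specifies one synapse, at a point common to the two arbors. Other crossings are allowed and make no synapse. The axonal and dendritic lengths per unit area are $L_a$ and $L_d$, and $L=L_a+L_d$.

To measure local density, I partition the torus into square pixels of side $h$. Any choice with

$$1/\sqrt{n_1}\ll h\ll s$$

will do, so that a pixel holds many input cells but is smaller than a typical axon. The dendrites have *crowding at most $M$* if every pixel contains dendritic length at most $(M+o(1))L_dh^2$, where $M\ge1$ is a constant. Crowding of axons and of synapses is defined in the same way, with $L_a$ or $N$ in place of $L_d$. Crowding is *bounded* if it is at most some constant. Crowding $1$ means evenly spread.

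**Theorem 1.** *Suppose that either*

*(i) the synapses have crowding at most $M$, or*

*(ii) one kind of wire has crowding at most $M$ and the other kind has bounded crowding.*

*Then*

$$L\ge(2-o(1))\sqrt{N/M}.\tag{1}$$

For $M=1$ and $C/D\to\infty$ this bound is attained. Each axon is a vertical segment of length $s$. Each dendrite is a comb with horizontal teeth a distance $s$ apart, and the teeth of different cells are staggered (Theorem 2 below, with $f=1$). Thus the wirelength of Ref. [1], with its omitted factors set to one, is the true minimum for evenly spread wiring. Neither branching nor variation between cells can lower it.

The idea behind (ii) is to look at a thin sleeve around one axon. Every dendrite that contacts the axon leaves about one sleeve-width of wire inside the sleeve, and crowding limits how much wire the sleeve can hold. This reasoning fails by a factor of two for a dendrite that ends on the axon. Part of the proof is therefore to find a sleeve width at which almost no synapse is near an ending.

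## III. PROJECTION WITH BUNDLED WIRING

Now divide the plane into horizontal strips of height $p$. Confine the teeth of all dendrites to a central band in each strip, of height $fp$, where $0<f\le1$. Each axon runs vertically from its cell body to the band of its own strip and crosses the whole band.

A dendrite still has one tooth in each strip that it covers, so the dendritic length does not depend on $f$. The axons, however, become shorter as the bands narrow. To leading order,

$$L_a=\frac{(1+f)^2}{4}\,n_1p,\qquad L_d=\frac Dp.\tag{2}$$

The sum is least at $p=2s/(1+f)$.

**Theorem 2.** *Let $C/D\to\infty$ and fix $0<f\le1$. There is a layout with straight parallel axons and*

$$L=(1+f+o(1))\sqrt N.\tag{3}$$

*Its dendrites and synapses have crowding at most $1/f$. Its axons have crowding at most $4/(1+f)^2$.*

Theorem 1 does not show that these bundles make the best use of a given dendritic crowding. For example, at $M=9$ it gives the coefficient $2/3$, whereas the bundles give $10/9$. The main result of the paper closes this gap.

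**Theorem 3.** *Let $C/D\to\infty$. Suppose that the dendrites have crowding at most $M$ and the axons have bounded crowding. Let $\delta$ be the distance from $M$ to the nearest odd integer. Then*

$$L\ge(1-o(1))\,\frac{\sqrt{(M+1)^2-\delta^2}}{M}\,\sqrt N.\tag{4}$$

*If all axons are straight and mutually parallel, Eq. (4) holds with $\delta$ replaced by $0$.*

With $\delta=0$, Eq. (4) agrees with Eq. (3) at $f=1/M$. In general $\delta\le(M+1)/3$, so the lower bound is at least $\sqrt{8/9}>0.94$ of the upper one. The coefficients of $\sqrt N$ are:

| Dendritic crowding $M$ | 1 | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|---|
| Lower bound, arbitrary arbors | 2 | 1.414 | 4/3 | 1.224 | 6/5 | 8/7 |
| Bundled layout | 2 | 1.5 | 4/3 | 1.25 | 6/5 | 8/7 |

The proof weighs two constraints against each other. Few input cell bodies can be close to a dendrite of given length. Also, the synapses of an axon cannot all lie near its tip, because the dendrites cannot be packed densely enough.

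I compare these constraints at distances from the cell body that are multiples of the band height. The comparison loses nothing when half the gap between bands is such a multiple. This is the case exactly when $1/f$ is odd.

The three theorems combine when both kinds of crowding are prescribed.

**Corollary.** *Let $C/D\to\infty$. Allow axonal crowding $M_a$ and dendritic crowding $M_d$, and put*

$$g=\max\left\{\frac{2}{\sqrt{M_a}},\ 1+\frac1{M_d}\right\}.\tag{5}$$

*The least wirelength lies between $0.94\,g\sqrt N$ and $(g+o(1))\sqrt N$. It equals $(g+o(1))\sqrt N$ if $M_d$ is an odd integer or if the first term in Eq. (5) attains the maximum. In these two cases, every layout of length $(g+o(1))\sqrt N$ has mean axonal and dendritic lengths*

$$\ell_a=\left(\frac g2+o(1)\right)\sqrt{\frac D{n_1}},\qquad \ell_d=\left(\frac g2+o(1)\right)\sqrt{\frac C{n_2}}.\tag{6}$$

*If $M_d=1$, all but a vanishing fraction of the axons in such a layout have length $(1+o(1))s$.*

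Thus, for evenly spread wiring, the equal axon sizes assumed in Ref. [1] follow from optimality.

The results extend to fixed unequal cross-sections $c_a$ and $c_d$. Each lower bound is proved for the product $L_aL_d$, so the corresponding bound on the volume $c_aL_a+c_dL_d$ acquires the factor $\sqrt{c_ac_d}$. The construction acquires the same factor when $p$ is multiplied by $\sqrt{c_d/c_a}$.

## IV. DISCUSSION

### A. Consequences for anatomical data

Ref. [1] predicts that the ratio of dendritic to axonal width scales as $\sqrt{C/D}$. The bundled layout keeps this scaling. Its dendritic diameter $s_d$ and mean axonal extent $s_a$ satisfy, to leading order,

$$\frac{s_d}{s_a}=\frac{4}{(1+f)\sqrt\pi}\sqrt{\frac CD}.$$

The coefficient depends on how arbors are placed relative to one another, and this affects the inference of connectivity from morphology. By Eq. (6), an optimal layout has $C=(4/g^2)\,n_1\ell_a\ell_d$ to leading order. The same arbor lengths can therefore correspond to convergences that differ by a factor approaching four. Crowding, which can be measured in a dense reconstruction, supplies the missing factor.

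Loose bundles already give most of the benefit. Even unlimited crowding cannot take $L$ below $(1-o(1))\sqrt N$ when $C/D\to\infty$ (Methods E). Confining dendrites to one third of the area yields two thirds of this largest possible saving.

Dendrites do run together in the retina, among starburst amacrine cells [7] and among direction-selective ganglion cells [8]. These circuits are more complicated than a two-layer projection, and I have not tested Eq. (6) on them.

### B. Limits of the theory

I have not proved that the coefficient $1+1/M$ is optimal for unrestricted axons when $M$ is not an odd integer. I conjecture that it is. When $C/D$ stays bounded, Theorem 1 still holds, but I have no matching construction.

The assumption in Theorem 1(ii) that the other kind of wire has bounded crowding cannot simply be dropped. Collapse each band to a line, and let each axon span its half of the strip. The axons are then evenly spread, yet $L=n_1p/2+D/p$ to leading order, which equals $\sqrt{2N}$ at $p=\sqrt2\,s$. In this layout every synapse lies at the end of an axon.

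Wire thickness enters the model only through the limits on crowding. Wire perpendicular to the layers and conduction delays are not counted.

## V. METHODS

Put $\eta=1/\sqrt{n_1}$. I use repeatedly that $\sqrt N=n_1s=D/s$ and $s=\eta\sqrt D$, and I write $t_+=\max(t,0)$.

For the lower bounds I keep exactly $D$ synapses on each axon and ignore the others. I may assume $L=O(\sqrt N)$, since any layout with $L>2\sqrt N$ already satisfies all the bounds. In each case I bound $L_aL_d$ and then use $L\ge2\sqrt{L_aL_d}$. Distances are Euclidean unless called tree distances.

### A. Neighborhoods and choice of scale

The first lemma is the standard estimate behind the average-distance asymptotics [5,6].

**Lemma 1.** *The points within distance $\rho$ of an arbor of length $a$ cover area at most $2\rho a+\pi\rho^2$.*

*Proof.* Start with the disk around the root and add the edges one at a time, keeping the tree connected. The neighborhood of an edge of length $\lambda$ has area $2\rho\lambda+\pi\rho^2$. It includes the disk around the point of attachment, which is already covered. On the torus, apply this argument to a lift of the tree to the plane. ∎

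Next I find a scale at which arbors have few endings, by the familiar device of erasing a tree from its leaves [9]. For a point $z$ of an arbor, let $H(z)$ be the length of the longest path that leads from $z$ away from the root. Let $\nu(\sigma)$ be the number of points with $H=\sigma$ on all arbors, per unit area. Inside each edge $H$ changes at unit speed, so

$$\int_0^\infty\nu(\sigma)\,d\sigma=L.$$

Put $K=s/h$, which tends to infinity. There is a $\sigma\in[hK^{1/3},hK^{2/3}]$ with $\sigma\nu(\sigma)\le3L/\ln K$, since otherwise the integral over this interval would exceed $L$. Fix this $\sigma$ and set

$$r=\sigma\sqrt{\ln K},\qquad r'=r+3\sigma.$$

Call the roots and the points with $H=\sigma$ *marked*. Their number per unit area is $\mu=n_1+n_2+\nu(\sigma)$. These choices give

$$h\ll\sigma\ll r\ll s,\qquad r'/r\to1,\qquad r\mu=o(\sqrt N).\tag{7}$$

### B. Limited crowding of synapses

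Here I prove Theorem 1(i) by counting, in two ways, the pairs of synapses that are close together on one dendrite.

The *skeleton* of a dendrite is the union of the paths from its root to its marked points. Every point $z$ of the dendrite is within tree distance $\sigma$ of the skeleton. Indeed, either $z$ is that close to the root, or the point at tree distance $\sigma$ from $z$ toward the root has $H\ge\sigma$ and so lies on the way to a marked point.

Adding the marked points one at a time splits the skeleton into non-overlapping paths, at most one for each marked point. Paths of length zero are allowed. Assign each synapse $e$ to a point of one such path within tree distance $\sigma$, and let $u_e$ be the arclength coordinate of that point. Let $S$ be the sum, per unit area, of $(r-|u_e-u_{e'}|)_+$ over ordered pairs assigned to the same path, including $e=e'$.

For a path of length $\lambda$ with $q$ synapses, the Cauchy–Schwarz inequality gives

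$$\sum_{e,e'}(r-|u_e-u_{e'}|)_+=\int\Big(\sum_e\mathbf 1_{[u_e,u_e+r]}(u)\Big)^2du\ge\frac{q^2r^2}{\lambda+r}.$$

A second application, over all paths, gives

$$S\ge\frac{N^2r^2}{L_d+r\mu}.\tag{8}$$

For an upper bound, let $A$ be the axon of $e$. The pair $(A,e')$ determines $e$, because $A$ has only one synapse with the dendrite of $e'$. Also $\operatorname{dist}(e',A)\le|u_e-u_{e'}|+2\sigma$. Hence the term for $(e,e')$ is at most $(r'-\operatorname{dist}(z,A))_+$ for every $z$ in the pixel containing $e'$.

By the crowding assumption and Lemma 1, an axon of length $a$ therefore contributes at most

$$(M+o(1))N\int(r'-\operatorname{dist}(z,A))_+\,dz\le(M+o(1))N\left(r'^2a+\frac{\pi r'^3}{3}\right).$$

Summing over axons gives $S\le(M+o(1))Nr'^2(L_a+\pi r'n_1/3)$. With Eqs. (7) and (8), this yields

$$L_aL_d\ge(1-o(1))\,N/M,\tag{9}$$

which implies Eq. (1). ∎

### C. Limited crowding of wires

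In this subsection both kinds of wire have bounded crowding. Call a synapse *regular* if, on each of its two arbors, its tree distance from every marked point exceeds $r$.

**Lemma 2.** *There are $o(N)$ irregular synapses per unit area. Each arbor of a regular synapse has length at least $2(r-\sigma)$ within distance $r$ of that synapse.*

*Proof.* An arbor that meets a given disk of radius $r$ either has its root in the concentric disk of radius $2r$, or has length at least $r$ in that larger disk. There are $O(n_1r^2)=O(r\sqrt N)$ arbors of the first kind. The larger disk contains wire of length $O(r^2\sqrt N)$, so there are $O(r\sqrt N)$ of the second kind.

A pair of arbors has at most one synapse. Each marked point therefore accounts for $O(r\sqrt N)$ irregular synapses. The total per unit area is $O(\mu r\sqrt N)=o(N)$, by Eq. (7).

Now let $z$ be a regular synapse, viewed on either of its arbors. Let $z'$ lie at tree distance $\sigma$ from $z$ toward the root, so that $H(z')\ge\sigma$. The longest path from $z'$ away from the root contains a marked point at tree distance $H(z')-\sigma$ from $z'$. That point is within tree distance $H(z')$ of $z$, so $H(z')>r$.

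The root is also farther than $r$ from $z$ along the tree. Thus paths of length $r-\sigma$ leave $z'$ both toward the root and away from it. They share no edge of the tree, and both stay within $r$ of $z$. ∎

The next lemma limits the number of synapses on the outer part of an axon.

**Lemma 3.** *Let the dendrites have crowding at most $M$. There is a number $P=(M+o(1))L_d$, at least as large as the dendritic density in every pixel, with the following property. Let $\rho\ge0$ be less than half the side of the torus. If an axon of length $a$ has $q\ge1$ regular synapses at distance at least $\rho$ from its cell body, then*

$$q\le P\,(a-\rho+4r').\tag{10}$$

*The same holds with axons and dendrites interchanged.*

*Proof.* Let $U$ be the set of points within $r'$ of these $q$ synapses. It lies in the $r'$-neighborhood of the axon, and its points are at distance at least $\rho-r'$ from the cell body.

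For $r'\le t\le\rho-r'$, the axon meets the circle of radius $t$ about the cell body. An arc of that circle of length $2r'$ therefore lies in the $r'$-neighborhood of the axon. Subtracting these arcs from the area in Lemma 1 gives

$$\operatorname{area}(U)\le2r'a+\pi r'^2-2r'(\rho-2r')\le2r'(a-\rho+4r').$$

If $\rho<2r'$, the same inequality follows directly from Lemma 1.

The $q$ synapses belong to different dendrites. By Lemma 2, dendritic length at least $2q(r-\sigma)$ lies within $r$ of them. Every pixel that meets this wire is contained in $U$. Hence

$$2q(r-\sigma)\le(M+o(1))L_d\operatorname{area}(U).$$

Take $P=(M+o(1))L_d\,r'/(r-\sigma)$. The argument is symmetric in the two kinds of arbor. ∎

Summing Eq. (10) with $\rho=0$ over all axons gives

$$(1-o(1))N\le P\,(L_a+4r'n_1).\tag{11}$$

By Eq. (7), this is Eq. (9). If it is the axons that have crowding at most $M$, sum over dendrites instead. This proves Theorem 1(ii). ∎

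### D. The bundled layout

Here I prove Theorem 2. Since $C/D\to\infty$, we have $s\ll R$. Choose $p=(1+o(1))\,2s/(1+f)$ so that it divides the side of the torus, and put $w=fp$. Choose an integer $m$ with $s/h\ll m\ll\sqrt D$, which is possible because $h\gg\eta$.

*Construction.* Strip $j$ consists of the heights $[jp-p/2,\,jp+p/2)$, and its band of the heights $[jp-w/2,\,jp+w/2]$. For $i=0,\dots,m-1$, the band contains a horizontal *track* of class $i$ at height $jp-w/2+iw/m$.

Number the columns of the output lattice, and give each output the class of its column number modulo $m$. Draw the disk of radius $R+p$ around that output. Its dendrite consists of the vertical diameter of the disk (the trunk) and all chords that lie on tracks of its class (the teeth).

The axon of an input is the shortest vertical segment that contains its cell body and crosses the band of its strip. It meets a track of every class within distance $p$ of the cell body. It therefore meets the dendrite of every output within distance $R$. Put the synapses at these crossings with the tracks.

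*Lengths.* An axon has length $w$ plus the distance from its cell body to the band. Since $\eta\ll p$, the mean length is

$$w+\frac{(p-w)^2}{4p}+o(p)=\left(\frac{(1+f)^2}{4}+o(1)\right)p.$$

A dendrite has length $\pi(R+p)^2/p+O(R)=(1+o(1))\pi R^2/p$. This proves Eqs. (2) and (3).

*Axonal crowding.* A pixel meets at most $h/\eta+1$ input columns. In each column, almost every height is covered by at most $p/\eta+1$ axons. The axonal length in the pixel is thus at most $(1+o(1))h^2n_1p$. By Eq. (2), the crowding is at most $4/(1+f)^2$.

*Dendritic crowding.* Counting row by row shows that a disk of radius $R+p$ contains $\pi(R+p)^2n_2/m+O(\sqrt D)=(1+o(1))D/m$ outputs of each class. This bounds the number of teeth through any point of a track. A pixel meets at most $hm/w+1=(1+o(1))hm/w$ tracks. The teeth in it therefore have length at most

$$(1+o(1))\,h^2D/w=(1+o(1))\,h^2L_d/f.$$

The pixel also meets at most $h\sqrt{n_2}+1$ output columns, and each point of such a column lies on $O(\sqrt D)$ trunks. The trunks contribute $h^2\sqrt N\cdot O(\sqrt{n_2/n_1}+\eta/h)$, which is negligible.

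*Synaptic crowding.* Within a pixel, at most $(h/\eta+1)(p/\eta+1)$ axons make synapses on a given track. Each makes at most $(1+o(1))D/m$ of them. Multiplying by the number of tracks gives at most $(1+o(1))h^2N/f$ synapses. ∎

### E. Lower bound for arbitrary arbors

Here I prove Eq. (4). First I count the synapses that lie within distance $\rho=O(s)$ of their own input cell body.

For such a synapse, the lattice square centered on the input lies within $\rho+\eta$ of the dendrite. These squares have area $1/n_1$ and do not overlap. Applying Lemma 1 to each dendrite, the number of such synapses per unit area is at most

$$n_1\left[2(\rho+\eta)L_d+\pi(\rho+\eta)^2n_2\right]=2n_1\rho L_d+o(N).\tag{12}$$

The last step uses $\eta\ll s$ and $n_1n_2s^2=ND/C=o(N)$.

Equation (12) needs no assumption on crowding, and by itself it gives the limiting coefficient $1$. It shows that the fraction of axons of length at most $\rho$ is at most $2\rho L_d/D+o(1)$. Integrating over $0\le\rho\le s$ gives $L_a\ge\sqrt N-L_d-o(\sqrt N)$.

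Now take $P$ from Lemma 3 and put $b=D/P$. Equation (11) and $L_a=O(\sqrt N)$ imply $b=O(s)$. Fix an integer $k\ge1$. Consider an axon of length $a$ with $q\le D$ regular synapses, and let $q(\rho)$ be the number of them at distance less than $\rho$ from the cell body. I claim that

$$P(a+4r')+\sum_{j=1}^{k-1}q(jb)\ge kq.\tag{13}$$

This is clear if $q=0$. Otherwise, let $i$ be the largest integer in $\{0,\dots,k-1\}$ for which some regular synapse is at distance at least $ib$. Lemma 3 with $\rho=ib$ gives $q-q(ib)\le P(a+4r')-iD$. Hence

$$P(a+4r')+q(ib)\ge q+iD\ge(i+1)q.$$

For each of the $k-1-i$ indices $j>i$ we have $q(jb)=q$. Adding these terms, and noting that $q(0)=0$, proves Eq. (13).

Sum Eq. (13) over all axons. By Lemma 2 and Eq. (12),

$$P(L_a+4r'n_1)+k(k-1)\,n_1bL_d\ge(k-o(1))N.$$

Here $P=(M+o(1))L_d$ and $n_1bL_d=(1+o(1))N/M$. Therefore

$$\frac{L_aL_d}{N}\ge\frac{k(M+1-k)}{M^2}-o(1)=\frac{(M+1)^2-\big(M-(2k-1)\big)^2}{4M^2}-o(1).\tag{14}$$

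Taking $2k-1$ to be the odd integer nearest to $M$ proves Eq. (4). ∎

### F. Lower bound for parallel axons

Here I prove the last statement of Theorem 3. The covering argument is of the kind used for the one-dimensional uncentered maximal function [10]. Lift the layout periodically to the plane, and call the common direction of the axons vertical.

Let $\tau$ be the density of dendritic length, averaged first over each pixel and then over centered horizontal windows of length $2r'$. Then $\tau\le P$, and $\tau$ has mean $L_d$.

By Lemma 2 and Markov's inequality, there is a $D'=(1-o(1))D$ such that all but a vanishing fraction of axons have at least $D'r'/(r-\sigma)$ regular synapses. Call these axons *good*.

Let $z$ be a point in the lattice square centered on an input. Let $I_z$ be the vertical interval through $z$ that spans the heights of that input's axon, extended by $r'$ at both ends. The rectangle of width $2r'$ centered on $I_z$ contains every pixel that comes within $r$ of the axon. If the axon is good, Lemma 2 gives

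$$\int_{I_z}\tau\ge D'.$$

In particular $|I_z|\ge b'$, where $b'=D'/P$.

For $\lambda\ge b'$, let $E_\lambda$ be the set of points $z$ whose axon is good and for which $|I_z|\le\lambda$. Take a bounded part of $E_\lambda$ on one vertical line. It is covered by finitely many intervals $I_z$. Choose a minimal subcover, consisting of $J$ intervals. No point lies in three of them, since one of the three would be redundant.

Let $U$ be the union of these intervals and $V$ the set covered twice. Write $\tau(U)$ for the integral of $\tau$ over $U$. Then

$$|U|+|V|\le J\lambda,\qquad JD'\le\tau(U)+\tau(V),\qquad\tau(V)\le P|V|.$$

Together these give

$$D'|U|\le\lambda\,\tau(U)+(\lambda-b')\,\tau(V)\le(2\lambda-b')\,\tau(U).$$

Integrate over the vertical lines through a large square, and let the square grow. It follows that $E_\lambda$ occupies a fraction at most $(2\lambda-b')t$ of the plane, where $t=L_d/D'$.

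Put $\phi=b't=1/M+o(1)$. Up to an error $o(1)$, the fraction of points with $|I_z|>\lambda$ is $1$ for $\lambda<b'$, and is at least $1-(2\lambda-b')t$ for larger $\lambda$. The mean of $|I_z|$ is $L_a/n_1+2r'$. Integrating over $0\le\lambda\le(1+\phi)/(2t)$ therefore gives

$$\frac{L_a}{n_1}+2r'\ge\frac1t\left(\phi+\frac{(1-\phi)^2}{4}-o(1)\right)=\frac{(1+\phi)^2-o(1)}{4t}.$$

Hence $L_aL_d\ge(1-o(1))(1+1/M)^2N/4$, as required. ∎

### G. Optimal arbor lengths

It remains to prove the Corollary. Theorem 2 with $f=g-1$ respects both limits on crowding and gives the upper bound. Theorems 1 and 3 give the lower bounds.

In the two exact cases, Eq. (9) or Eq. (14) gives $4L_aL_d\ge(g^2-o(1))N$. If $L=(g+o(1))\sqrt N$, then

$$(L_a-L_d)^2=L^2-4L_aL_d=o(N).$$

Thus both $L_a$ and $L_d$ equal $(g/2+o(1))\sqrt N$. Dividing by $n_1$ and $n_2$ gives Eq. (6).

Finally, let $M_d=1$, so that $g=2$ and $P=(1+o(1))\sqrt N$. By Lemma 2, all but a vanishing fraction of axons have $(1-o(1))D$ regular synapses. By Eq. (10), these axons have length at least $(1-o(1))s$. The mean length is $(1+o(1))s$, so all but a vanishing fraction have length $(1+o(1))s$. ∎
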